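# Misspecified Sparse Regression for Extreme Values: An Even-Power Dichotomy under Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear prediction of the extreme values of a signal that need not be linear. From noisy observations we seek a predictor whose $L_\gamma$ distance to the regression function is at most a constant times that of the best $s$-sparse linear predictor with coefficients in the unit ball, plus $\delta$. The $p$ features and the signal are bounded, the errors are sub-exponential, and the design is otherwise arbitrary. For even $\gamma$ and errors independent of the features, we give a polynomial-time method that uses $s\log p\cdot\mathrm{poly}(1/\delta)$ observations and does not know the error law. For every other real $\gamma>2$, the planted clique conjecture rules out a polynomial-time method using $s^{2-\alpha}\log p\cdot\mathrm{poly}(1/\delta)$ observations, for any $\alpha>0$ and any constant factor, even with standard Gaussian errors. Exhaustive search needs only a linear dependence on $s$ for every $\gamma\ge2$. For even $\gamma$, if only the first $k<\gamma$ conditional error moments are constant, our method uses $s^{\gamma-k}\log p\cdot\mathrm{poly}(1/\delta)$ observations, and no efficient statistical query algorithm has a smaller exponent.

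**MSC:** Primary 62J07; secondary 62J05, 68Q17.

**Keywords:** extreme values, sparse modeling, misspecification, planted clique, statistical queries.

## 1. Introduction

In many regression problems the interesting part of the signal consists of a few large excursions, such as the firing of a neuron or a surge in a pollutant. Least squares may give these up in exchange for a slightly better fit to the baseline. Chang, Wang and Allen [5] therefore proposed the Extreme Lasso, which combines an $\ell_1$ penalty with the loss $|y-x^T\beta|^\gamma$ for $\gamma>2$. They take $\gamma$ even as a simplification and prove consistency under a linear model. In a correct linear model, however, the ordinary Lasso already targets the right coefficients. A high power matters most when no sparse linear model fits both the baseline and the excursions, as in their mixture simulations. Their consistency theory does not cover this case.

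Much of the later work on high powers also assumes a correct linear model, and uses the loss to exploit thin-tailed errors [6, 10, 16]. Under misspecification, the case $\gamma=2$ is classical [9]. For other norms, Amortila, Cao and Krishnamurthy [1] show that least squares can amplify a small uniform approximation error. They remove the amplification with a minimax procedure and raise the question of its computational cost. Maran and Szepesvári [14] describe the amplification of least squares through Lebesgue constants, and Li, Han and Jun [12] study the best approximation factor in $L_1$. To our knowledge, the sample size needed for a constant factor in $L_\gamma$ in polynomial time has not been determined for any $\gamma>2$ in the sparse setting.

Two other lines of work are relevant. Lepski, Nemirovski and Spokoiny [11] found that the $L_\gamma$ norm of a nonparametric signal is easier to estimate when $\gamma$ is even. Their distinction is statistical, whereas ours disappears if computation is unlimited. Gaps between $s$ and $s^2$ observations have been derived from planted clique and its variants for sparse principal components [3], and for sparse mixtures and robust sparse regression [4]. Our reduction builds on the rotation technique of Brennan and Bresler [4].

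In this paper we show that the parity of $\gamma$ decides whether efficient extreme value regression is possible at a sample size linear in $s$. In the bounded model of Section 2, with errors independent of the features, it is possible for every even $\gamma$. Assuming planted clique, it is impossible for every other $\gamma>2$. In particular, the third power is harder than the fourth. The positive result needs a new estimator, because noise can make the Extreme Lasso behave like least squares. For even $\gamma$ we also determine, in the statistical query model, the cost of errors whose law varies with the features.

Section 2 gives the model and the method. Section 3 states the upper and lower bounds. Section 4 treats feature selection in a design with rare spikes, and Section 5 lists what remains open. Proofs are in the appendices.

## 2. Regression for Extreme Values under Misspecification

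We observe independent copies of $(x,y)$, where $p\ge2$ and

$$
y=f(x)+\epsilon,\qquad x\in[-1,1]^p,\qquad |f|\le1,\qquad \mathbb E[\epsilon\mid x]=0,\qquad \mathbb E[e^{|\epsilon|/4}\mid x]\le2. \tag{2.1}
$$

The function $f$ and the law of $x$ are otherwise arbitrary. We say that **condition $M_k$** holds if $\mathbb E[\epsilon^j\mid x]$ does not depend on $x$ for $1\le j\le k$. The values of these moments are unknown. Thus $M_1$ always holds, $M_2$ is homoscedasticity, and errors independent of $x$ satisfy every $M_k$.

We write $\|g\|_\gamma=(\mathbb E|g|^\gamma)^{1/\gamma}$ for functions, $|\beta|_q$ for vector norms, and $[u]_c$ for the projection of $u$ onto $[-c,c]$. Norms of fitted functions refer to a fresh observation, and $\mathbb E_{\rm data}$ averages over the training sample. For $1\le s\le p$, the benchmark is

$$
B_\gamma=\min\{\|f-x^T\beta\|_\gamma:\ |\beta|_0\le s,\ |\beta|_2\le1\}.
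$$

Missing an excursion of height one and frequency $\pi$ costs $\pi^{1/\gamma}$ in this norm, so a large $\gamma$ emphasizes rare events. Distance is measured to $f$, so the benchmark does not include the noise.

**Definition 2.1 (Factor and Exponent).** A procedure receives $s$, $p$, an accuracy $\delta\in(0,1/2]$ and a sample, and returns a function $h$. It has *factor* $C$ over a class of laws if, for every law in the class,

$$
\|f-h\|_\gamma\le CB_\gamma+\delta
$$

with probability at least $2/3$. It has *exponent* $e$ if it uses at most $As^e\delta^{-A}\log p$ observations for some constant $A$. It is *efficient* if computing and evaluating $h$ take time polynomial in $p$ and $1/\delta$.

The power $\gamma$ is fixed throughout. Real arithmetic and standard random draws have unit cost.

### 2.1. The Reweighted Extreme Lasso

Let $h$ be a current fit and $r=f-h$. Reweighted least squares for the $L_\gamma$ norm would use the weights $|r|^{\gamma-2}$. The observed residual $y-h$ is a poor substitute for $r$ when the noise is large. We therefore estimate the weights by a separate regression.

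Let $\gamma$ be even, assume $M_k$ with $1\le k<\gamma$, and put $m=\gamma-k$. On polynomials of degree at most $k$, the map $Q\mapsto\mathbb E[Q(\cdot+\epsilon)\mid x]$ does not depend on $x$. It is triangular with unit diagonal and bounded entries. Hence there is a monic polynomial $Q^*$ of degree $k$, with coefficients bounded by a constant $C_0=C_0(\gamma)$, such that

$$
\mathbb E[Q^*(y-h)\mid x]=r^k. \tag{2.2}
$$

This is the moment correction familiar from measurement error models. Since $k$ and $m$ have the same parity, $r^k$ is an increasing function of $r^m$. When $f$ is close to $x^T\beta$, the function $r^m$ is close to $(x^T\beta-h)^m$, a polynomial of degree $m$ in $(x,h)$. We can therefore fit it with a convex matching loss in the sense of [2].

The algorithm uses three convex functions:

$$
\Psi(u)=\int_0^{|u|}\min(v^{k/m},3^k)\,dv,\qquad
\Lambda(u)=\int_0^u[v]_1\,dv,\qquad
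\Omega(u)=\int_0^{|u|}\gamma\min(v,2)^{\gamma-1}dv .
$$

> **Algorithm 1: Reweighted Extreme Lasso**
>
> **Input:** even $\gamma$, $1\le k<\gamma$, $s$, $\delta$.
>
> **Initialize:** $\tau=c\delta^\gamma$ for a small constant $c=c(\gamma)$, $R=\lceil\log_2(1/\tau)\rceil$, and $n_0=\lceil s^m\tau^{-2}\log p\rceil$. Let $\mathcal Q$ be the set of monic polynomials of degree $k$ whose other coefficients lie in $\tau\mathbb Z\cap[-C_0,C_0]$.
>
> **For each** $Q\in\mathcal Q$, start from $h=0$ and repeat steps (1)–(3) $R$ times.
>
> (1) Minimize $\mathbb E[\Psi(P)-Q(y-h)P]$ over homogeneous polynomials $P$ of degree $m$ in $(x,h(x))$ whose coefficients have $\ell_1$ norm at most $(\sqrt s+1)^m$. Set $a=\min(|\hat P|^{1/m},3)$.
>
> (2) Minimize $\mathbb E[a^{\gamma-2}\{\Lambda(x^T\beta)-y\,x^T\beta\}]$ over $|\beta|_1\le\sqrt s$, obtaining $\tilde\beta$. Set $g=[x^T\tilde\beta]_1$.
>
> (3) Replace $h$ by $h+[g-h]_a$.
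>
> **Then:**
>
> (4) Choose one of the $|\mathcal Q|$ resulting functions, $\hat h$, by Lemma 3.2 below, using $Rn_0$ new observations.
>
> (5) Minimize $\mathbb E\,\Omega(\hat h-x^T\beta)$ over $|\beta|_1\le\sqrt s$, obtaining $\hat\beta$.
>
> **Return:** $\hat\beta$ and the predictor $[x^T\hat\beta]_1$.

Each minimization means $n_0$ steps of stochastic mirror descent on a new batch. The runs for different $Q$ share the same $2R$ batches, so the total sample size is $(3R+1)n_0$. For errors independent of $x$ we take $k=\gamma-1$, and step (1) then has only $p+1$ coefficients. Step (5) is a version of the Extreme Lasso applied to a denoised response.

## 3. Theoretical Results

We first give the guarantee for Algorithm 1. We then give lower bounds, first for Gaussian errors and then for errors that depend on the features.

### 3.1. Guarantees for Even Powers

Two known tools are needed. The first is the simplex bound of [15, Section 2.3], applied to the $\ell_1$ ball as a linear image of a simplex.

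**Lemma 3.1 (Stochastic Mirror Descent [15]).** *Let $\ell(\theta;Z)$ be convex and differentiable on $\{\theta\in\mathbb R^d:|\theta|_1\le\varrho\}$, with $\mathbb E|\nabla\ell(\theta;Z)|_\infty^2\le G^2$ there. Put $\mathcal L(\theta)=\mathbb E\ell(\theta;Z)$. From $n$ independent draws, stochastic mirror descent returns a feasible $\hat\theta$ with*

$$
\mathbb E_{\rm data}\mathcal L(\hat\theta)-\min\mathcal L\le C\varrho G\sqrt{\log(2d)/n},
$$

*where $C$ is universal. Each step takes one gradient and $O(d)$ operations.*

The second is a pairwise comparison rule of the kind introduced by Yatracos [17]. Put $\psi(u)=|u|^{\gamma-2}u$ and

$$
\Delta(h,g)=\mathbb E\big[\{y-(g+h)/2\}\,\psi(g-h)\big].
$$

Let $\hat\Delta$ be the corresponding average over $n$ observations.

**Lemma 3.2 (Selection from a Finite List).** *Assume (2.1). Let $\gamma\ge2$ be real, let $\mathcal G$ be a finite set of functions with values in $[-1,1]$, and let $\hat h$ minimize $\max_{g\in\mathcal G}\hat\Delta(h,g)$ over $h\in\mathcal G$. Then, for a constant $C=C(\gamma)$,*

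$$
\mathbb E_{\rm data}\|f-\hat h\|_\gamma^\gamma\le C\Big(\min_{h\in\mathcal G}\|f-h\|_\gamma^\gamma+\sqrt{\log(2|\mathcal G|)/n}\Big).
$$

Take $\mathcal G$ to consist of the functions $[x^T\beta]_1$, where $\beta$ is $s$-sparse with entries in $(c\delta/s)\mathbb Z\cap[-1,1]$. Then $\log|\mathcal G|=O(s\log(p/\delta))$. So exhaustive search has a constant factor and exponent $1$ for every real $\gamma\ge2$, under (2.1) alone. For even powers, the search can be replaced by Algorithm 1.

**Theorem 3.1 (Oracle Inequality for Even Powers).** *Let $\gamma\ge2$ be even and $1\le k<\gamma$. Assume (2.1) and $M_k$. There is a constant $C=C(\gamma)$ such that Algorithm 1 is efficient, uses at most*

$$
C\,s^{\gamma-k}\,\delta^{-2\gamma}\log(1/\delta)\log p
$$

*observations, and with probability at least $2/3$ satisfies*

$$
\big\|f-[x^T\hat\beta]_1\big\|_\gamma\le\big\|\min(|f-x^T\hat\beta|,2)\big\|_\gamma\le CB_\gamma+\delta .
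$$

No restricted eigenvalue or irrepresentability condition is needed, and the algorithm does not know $B_\gamma$.

### 3.2. Computational Limits

The lower bounds apply to procedures that return any function $h$, linear or not.

#### 3.2.1. Gaussian Errors

**Definition 3.1 (Planted Clique Conjecture).** Consider a uniformly random graph on $2N$ vertices, with or without a clique planted on $\lceil N^{1/2-\omega}\rceil$ random vertices. The conjecture states that, for each fixed $\omega\in(0,1/2)$, no randomized polynomial-time test between these two laws has a sum of error probabilities bounded away from $1$ as $N\to\infty$. See [3, 4].

Think of $V$ as a signal and $U$ as its linear approximation. For even $\gamma$, Hölder's inequality gives

$$
\mathbb E[UV^{\gamma-1}]\ge\|V\|_\gamma^{\gamma-1}\big(\|V\|_\gamma-\|V-U\|_\gamma\big).
$$

A good approximation is thus correlated with a fixed power of the signal, and powers can be estimated through noise by (2.2). The next lemma shows that this fails for all other $\gamma>2$. It is a finite relative of Stieltjes' signed measures with vanishing moments.

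**Lemma 3.3 (Vanishing Moments).** *Let $\gamma>2$ not be an even integer, let $K\ge\gamma$ be an integer, and let $\zeta>0$. For every sufficiently large integer $T$ there are probabilities $w_0,\dots,w_K$ and signs $\sigma_0,\dots,\sigma_K$ with the following property. Draw $i$ with probability $w_i$, let $V=\pm T^i$ with a fair sign, and set $U=\sigma_iV$. Then*

$$
\|V-U\|_\gamma\le\zeta\|V\|_\gamma,\qquad \mathbb E[UV^j]=0\quad(0\le j\le2K).
$$

**Theorem 3.2 (Hardness of All Other Powers).** *Let $\gamma>2$ not be an even integer, and assume the planted clique conjecture. For any $C<\infty$ and $e<2$, no efficient procedure has factor $C$ and exponent $e$ under (2.1). This remains true if $\epsilon$ is standard Gaussian and independent of $x$, the features lie in $\{\pm1\}^p$, and $\|\mathbb Exx^T-I\|_{\rm op}\le1/2$.*

The hardness therefore does not come from an ill-conditioned design or an unknown error law. Combining Theorem 3.2 with the case $k=\gamma-1$ of Theorem 3.1 gives the main result.

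**Corollary 1 (Even-Power Dichotomy).** *Assume the planted clique conjecture, and let $\gamma\ge2$ be real. Over the laws (2.1) with $\epsilon$ independent of $x$, an efficient procedure with a constant factor and exponent $1$ exists if and only if $\gamma$ is an even integer.*

#### 3.2.2. Errors That Depend on the Features

A statistical query algorithm [8] sees the law only through the oracle $\mathrm{VSTAT}(n)$. Given a function $\varphi(x,y)\in[0,1]$ with mean $v$, the oracle may return any number within $\max\{1/n,\sqrt{v(1-v)/n}\}$ of $v$. The parameter $n$ plays the role of the sample size. The next result uses no complexity conjecture. Its proof follows the moment matching approach of [7].

**Theorem 3.3 (Optimality of the Exponent $\gamma-k$).** *Let $\gamma\ge2$ be even, $1\le k<\gamma$, $m=\gamma-k$, $C\ge1$ and $\alpha\in(0,1)$. There is a constant $\delta>0$ such that the following holds for all large $s$ and $p=2s^2$. Every randomized algorithm that achieves factor $C$ at accuracy $\delta$ under (2.1) and $M_k$, using $\mathrm{VSTAT}(s^{m-\alpha})$, needs more than $\exp(s^{\alpha/(2m)})$ queries. This remains true if $|y|\le1$.*

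For bounded responses, Algorithm 1 can itself be run with polynomially many queries to $\mathrm{VSTAT}(O(s^m\tau^{-2}))$. An error of $\tau s^{-m/2}$ in each gradient coordinate adds only $O(\tau)$ to the mirror descent bound, and step (4) needs averages only to accuracy $\tau$. The exponent $\gamma-k$ is thus exact in this model.

For example, with $\gamma=4$ the dependence on sparsity is $s^3$ for mean-zero errors, $s^2$ if the error variance is constant, and $s$ if the third moment is constant as well.

## 4. Investigation of a Design with Rare Spikes

The simulations of [5] add occasional spikes to correlated features. We examine a design of this type analytically. Let

$$
x=x^0+z/2,\qquad f(x)=x^T\beta^*+b(x),\qquad |\beta^*|_0\le s,\quad|\beta^*|_2\le1. \tag{4.1}
$$

The baseline $x^0\in[-1/2,1/2]^p$ has an arbitrary law. The $z_j$ are Bernoulli variables with mean $\pi\in(0,1/2]$, independent of each other and of $x^0$. The nuisance term $b$ may depend on all the features.

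**Corollary 2 (Model Selection).** *Assume (4.1) and the conditions of Theorem 3.1, and put $\lambda=4\pi^{-1/\gamma}\{(C+1)\|b\|_\gamma+\delta\}$. Suppose every nonzero $|\beta_j^*|$ exceeds $2\lambda$. Then, with probability at least $2/3$, the coordinates with $|\hat\beta_j|>\lambda$ are exactly the support of $\beta^*$, and their signs are correct.*

The nuisance term is multiplied by $\pi^{-1/\gamma}$, so a higher power helps when spikes are rare. For the Extreme Lasso the multiplier can be of order $\pi^{-1/2}$, whatever the power.

**Proposition 4.1 (Noise Can Remove the Benefit of a High Power).** *For every even $\gamma\ge4$ and $\pi\in(0,1/2]$, there is an instance of (4.1) with one feature, $b\ne0$ and independent standard Gaussian errors for which the following holds. For every $\lambda\ge0$, the minimizer $\beta_\lambda$ of $\mathbb E(y-\beta x)^\gamma+\lambda|\beta|$ satisfies*

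$$
|\beta_\lambda-\beta^*|\ge\tfrac23\pi^{-1/2}\|b\|_\gamma,\qquad
\|f-\beta_\lambda x\|_\gamma\ge\tfrac13\pi^{1/\gamma-1/2}\|b\|_\gamma .
$$

So the Extreme Lasso has no constant factor, even with unlimited data and the best choice of penalty.

## 5. Discussion

In the bounded model (2.1) with independent errors, an even power lets us compete with the best sparse $L_\gamma$ approximation in polynomial time, using a sample linear in $s$. Under planted clique, no other power above two does. When the error law varies with the features, statistical query algorithms pay one more factor of $s$ each time $k$ is lowered by one from $\gamma-1$.

Three questions remain open. For non-even $\gamma$ we prove only that the exponent is at least $2$, and we do not know whether any efficient procedure has a constant factor. One can still run Algorithm 1 at the next even power and compete with that larger benchmark. We also have not optimized the factor $C(\gamma)$ or the dependence on $\delta$. Finally, Theorem 3.3 covers only statistical query algorithms, and a reduction from a standard average-case problem would be stronger.

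## Appendix A. Proofs for Section 3

In A.1 and A.2, $C$ denotes constants that depend only on $\gamma$.

### A.1. Lemma 3.2

Let $Z=\max_{g,h}|\hat\Delta(h,g)-\Delta(h,g)|$. Each summand of $\hat\Delta$ is bounded by $2^{\gamma-1}(|y_i|+1)$. Symmetrization and the maximal inequality for Rademacher sums, applied conditionally on the data, give $\mathbb E_{\rm data}Z\le C\sqrt{\log(2|\mathcal G|)/n}$.

Let $h^*\in\mathcal G$ be closest to $f$, at distance $b_0$. For $g\in\mathcal G$ and $d=\|g-h^*\|_\gamma$, the inequalities of Hölder and Young give

$$
\Delta(h^*,g)=\mathbb E[(f-h^*)\psi(g-h^*)]-d^\gamma/2\le Cb_0^\gamma-d^\gamma/4 .
$$

Since $\Delta$ is antisymmetric,

$$
\tfrac14\|\hat h-h^*\|_\gamma^\gamma-Cb_0^\gamma\le\Delta(\hat h,h^*)\le\max_g\Delta(h^*,g)+2Z\le Cb_0^\gamma+2Z .
$$

The triangle inequality completes the proof. ∎

### A.2. Theorem 3.1

Let $\beta^*$ attain $B=B_\gamma$, and put $b=f-x^T\beta^*$. Then $|\beta^*|_1\le\sqrt s$.

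The update in step (3) lies between $h$ and $g$, so every iterate takes values in $[-1,1]$. In all three minimizations, the sup norm of the gradient has second moment at most $C$. The dimension is at most $(p+1)^m$ and the radius is at most $(\sqrt s+1)^m$. By Lemma 3.1, each has expected excess risk at most $C\tau$, conditionally on the earlier batches.

Fix $Q\in\mathcal Q$ whose coefficients are within $\tau$ of those of $Q^*$. Consider one round of its run, conditionally on the current $h$. Put

$$
r=f-h,\qquad\rho=\|r\|_\gamma,\qquad W=B^2\rho^{\gamma-2}+B^\gamma+\tau .
$$

Then $|r|\le2$, and $\mathbb E[Q(y-h)\mid x]=r^k+\xi(x)$ with $|\xi|\le C\tau$.

**Step (1) estimates $|r|$.** Define

$$
D(u,r)=\Psi(u)-r^ku+\tfrac k\gamma r^\gamma .
$$

For $a=\min(|u|^{1/m},3)$ we have $\Psi(u)=\frac m\gamma a^\gamma+3^k(|u|-a^m)$ and $r^ku\le|r|^ka^m+2^k(|u|-a^m)$. Therefore

$$
D(u,r)\ge\Big(\tfrac m\gamma a^\gamma+\tfrac k\gamma|r|^\gamma-a^m|r|^k\Big)+(|u|-a^m).
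$$

For $X,Y\ge0$ and $0<t\le1/2$, the weighted arithmetic–geometric mean inequality gives

$$
tX+(1-t)Y-t(\sqrt X-\sqrt Y)^2=2t\sqrt{XY}+(1-2t)Y\ge X^tY^{1-t}.
$$

Apply this to $a^\gamma$ and $|r|^\gamma$, with $t=\min(m,k)/\gamma$. Since $|a^{\gamma/2}-|r|^{\gamma/2}|\ge|a-|r||^{\gamma/2}$, we obtain

$$
D(u,r)\ge\gamma^{-1}\big|a-|r|\big|^\gamma,\qquad |u|\le3^m+D(u,r). \tag{A.1}
$$

The polynomial $P^*=(x^T\beta^*-h)^m=(r-b)^m$ is feasible. Because $\Psi(u)\le\frac m\gamma|u|^{\gamma/m}$ and $\gamma$ is even,

$$
D(P^*,r)\le\tfrac m\gamma(r-b)^\gamma-r^k(r-b)^m+\tfrac k\gamma r^\gamma .
$$

The right side is a homogeneous polynomial of degree $\gamma$ in $(r,b)$. It and its derivative in $b$ vanish at $b=0$, so it is at most $C(b^2r^{\gamma-2}+b^\gamma)$. By Hölder's inequality, $\mathbb ED(P^*,r)\le CW$.

Up to a constant, the objective in step (1) equals $\mathbb ED(P,r)-\mathbb E[\xi P]$. If $c$ is small enough, (A.1) gives $|\mathbb E[\xi P]|\le C\tau+\frac12\mathbb ED(P,r)$. Comparing $\hat P$ with $P^*$ yields

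$$
\tfrac12\mathbb E_{\rm data}\mathbb ED(\hat P,r)\le\tfrac32\mathbb ED(P^*,r)+C\tau.
$$

By (A.1),

$$
\mathbb E_{\rm data}\big\|a-|r|\big\|_\gamma^\gamma\le CW. \tag{A.2}
$$

**Step (2) estimates $f$ where $a$ is large.** Since $|f|\le1$,

$$
\tfrac12([u]_1-f)^2\le\Lambda(u)-fu+\tfrac12f^2=\int_f^u([v]_1-f)\,dv\le\tfrac12(u-f)^2 .
$$

Also $a^{\gamma-2}b^2\le C(r^{\gamma-2}b^2+|a-|r||^\gamma+b^\gamma)$. Comparing $\tilde\beta$ with $\beta^*$ and using (A.2),

$$
\mathbb E_{\rm data}\mathbb E[a^{\gamma-2}(g-f)^2]\le\mathbb E_{\rm data}\mathbb E[a^{\gamma-2}b^2]+C\tau\le CW. \tag{A.3}
$$

**Step (3) contracts the error.** The new iterate $h^+$ satisfies

$$
f-h^+=(r-[r]_a)+([r]_a-[g-h]_a).
$$

In absolute value, the first term is at most $|a-|r||$ and the second is at most $\min(|f-g|,2a)$. The $\gamma$th power of the latter is at most $(2a)^{\gamma-2}(f-g)^2$. By (A.2), (A.3) and Young's inequality,

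$$
\mathbb E_{\rm data}\|f-h^+\|_\gamma^\gamma\le CW\le\tfrac12\rho^\gamma+C(B^\gamma+\tau).
$$

Initially $\rho\le1$. After $R$ rounds, the expected $\gamma$th power of the error is therefore at most $C(B^\gamma+\tau)$.

**Steps (4) and (5).** Since $\log(2|\mathcal Q|)\le CR$, Lemma 3.2 gives $\mathbb E_{\rm data}\|f-\hat h\|_\gamma^\gamma\le C(B^\gamma+\tau)$. We have $\min(|u|,2)^\gamma\le\Omega(u)\le|u|^\gamma$, so

$$
\mathbb E_{\rm data}\big\|\min(|\hat h-x^T\hat\beta|,2)\big\|_\gamma^\gamma\le\mathbb E_{\rm data}\|\hat h-x^T\beta^*\|_\gamma^\gamma+C\tau\le C(B^\gamma+\tau).
$$

The triangle inequality and Markov's inequality give the second bound of the theorem when $c$ is small. The first holds pointwise because $|f|\le1$.

The sample size is $(3R+1)n_0$, which has the stated order. The running time is polynomial because $|\mathcal Q|\le(C/\tau)^k$. ∎

### A.3. Lemma 3.3

Expand

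$$
\prod_{l=1}^K(1-zT^{-2l})=\sum_{i=0}^K(-1)^ic_iz^i .
$$

Here $c_i$ is the $i$th elementary symmetric function of $T^{-2},\dots,T^{-2K}$. Thus $c_i\sim T^{-i(i+1)}$ as $T\to\infty$. Take $w_i$ proportional to $c_i$, and $\sigma_i=(-1)^{i-i_0}$ with $i_0=\lfloor\gamma/2\rfloor$.

For even $j$, $\mathbb E[UV^j]=0$ by symmetry. For $j=2l-1$ with $1\le l\le K$, this moment is a multiple of the product above at $z=T^{2l}$, which is zero.

Level $i$ contributes to $\mathbb E|V|^\gamma$ in proportion to $c_iT^{\gamma i}\sim T^{\gamma i-i(i+1)}$. From $i-1$ to $i$ the exponent changes by $\gamma-2i$. This is never zero, because $\gamma$ is not even, so the exponent has its unique maximum at $i_0$. Level $i_0$ therefore carries a fraction $1-o(1)$ of $\mathbb E|V|^\gamma$. On that level $U=V$, and elsewhere $|V-U|\le2|V|$. ∎

### A.4. Theorem 3.2

Suppose an efficient procedure has factor $C\ge1$ and exponent $2-\alpha$, with constant $A\ge1$. We may assume $0<\alpha\le1$. We use it to detect a planted clique.

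**Parameters.** Put $\nu=2\omega/(1/2-1/\gamma)$, and choose $\omega>0$ so small that

$$
(A+\gamma)(\omega+\nu)<\min(\alpha/2,1/4). \tag{A.4}
$$

Set $\eta=N^{-\omega}$, $\pi=N^{-\nu}$, $\delta=\eta\pi$ and $J=\lceil3/\nu\rceil$. Take $(U,V)$ from Lemma 3.3 with $K\ge\max(\gamma,1/\omega)$, $\zeta=1/(10C)$ and $T>2J$. The constants $J,K,T$ stay fixed as $N\to\infty$. Write $\phi$ for the standard normal density.

Split the vertices into two halves and keep the $N\times N$ adjacency matrix between them. A planted clique of size $\kappa_0=\lceil N^{1/2-\omega}\rceil$ produces a block of ones $\mathcal I\times S$. With probability $1-o(1)$, both $\kappa=|\mathcal I|$ and $s=|S|=\kappa_0-\kappa$ are at least $\kappa_0/3$.

We run the test below for each such value of $\kappa$, and report a clique if any run does. In the planted case we analyze the run with the correct $\kappa$, conditionally on $\mathcal I$ and $S$.

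**Step 1: Gaussian entries.** This step is standard [13, 4]. Put $\mu=\log^{-2}N$, and let $q_1$ be the density of $N(\mu,1)$ conditioned on $[-\log N,\log N]$. For large $N$ we have $q_1\le2\phi$, so $q_0=2\phi-q_1$ is also a density. Replace each entry $i\in\{0,1\}$ by an independent draw from $q_i$, and call the resulting matrix $G$.

Without a clique, $G$ is exactly standard Gaussian. With a clique, its law is within $o(1)$ in total variation of that of $\mu1_{\mathcal I}1_S^T$ plus a standard Gaussian matrix.

**Step 2: responses and a mixing matrix.** Put $\lambda=\pi/\kappa$. Let $(U^\circ,V^\circ)$ equal $(U,V)$ with probability $\lambda$, and $(0,0)$ otherwise. Define $Z(y)=\mathbb Ee^{\eta yV^\circ}$.

Independently for $l=1,\dots,N$, draw $y_l$ from the density proportional to

$$
\phi(y)Z(y)^\kappa\,1\{|y|\le\log N\}.
$$

This density is symmetric. It can be sampled by rejection, since $Z(y)^\kappa=1+o(1)$ uniformly on its support. Given $y_l$, draw $N$ independent pairs $(U_{lj},V_{lj})$ from the law of $(U^\circ,V^\circ)$ tilted by $e^{\eta y_lV^\circ}/Z(y_l)$. Let $H=(U_{lj})$. None of this uses the graph.

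Given the responses, the entries of $H$ are independent and bounded, with variance $O(\lambda)$. By Lemma 3.3 and Taylor's theorem, their means are $O((\eta\log N)^{2K+1})=O(1/N)$. The conditional mean of $H$ thus has operator norm $O(1)$.

The matrix Bernstein inequality [18, Theorem 1.6] implies the following. If an $N\times N$ matrix has independent centered entries bounded by $M$, with variances at most $v$, then its operator norm exceeds $u$ with probability at most $2N\exp\{-u^2/(2Nv+2Mu/3)\}$. Here $\lambda N\ge N^{1/2-\nu}$, so with probability $1-o(1)$,

$$
\|H\|_{\rm op}\le\Gamma:=\sqrt{\lambda N}\log N .
$$

If this fails, replace $H$ by zero.

**Step 3: features.** With an independent standard Gaussian matrix $G'$, form

$$
\tilde X=HG/\Gamma+(I-HH^T/\Gamma^2)^{1/2}G' .
$$

This is the rotation of [4], with a matrix that depends on the responses. Let $x_l\in\{\pm1\}^N$ be the vector of signs of row $l$, so that $p=N$.

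Without a clique, $\tilde X$ is standard Gaussian and independent of the responses. With a clique, up to $o(1)$ in total variation, the pairs $(x_l,y_l)$ are independent and identically distributed, and row $l$ of $\tilde X$ is

$$
\theta t_l1_S+\text{independent standard Gaussian noise},\qquad\theta=\mu/\Gamma,\quad t_l=\sum_{j\in\mathcal I}U_{lj}.
$$

**Step 4: the errors are Gaussian.** Drop the index $l$ and put $F=\sum_{j\in\mathcal I}V_j$. Consider $y$ together with the $\kappa$ pairs indexed by $\mathcal I$. The powers of $Z(y)$ cancel. Relative to Lebesgue measure and the untilted law of the pairs, their joint density is therefore proportional to

$$
\phi(y)e^{\eta yF}1\{|y|\le\log N\}=\phi(y-\eta F)\,e^{\eta^2F^2/2}\,1\{|y|\le\log N\}.
$$

Define a second law by replacing this indicator with the indicator that at most $J$ pairs are nonzero. The two laws agree conditionally on the intersection of the two events. Under the first law, more than $J$ pairs are nonzero with probability $O(\pi^{J+1})=O(N^{-3})$. Under the second, $F$ is bounded, so $|y|>\log N$ has probability $O(N^{-3})$. The two laws are thus within $O(N^{-3})$ in total variation, and we may use the second for all $N$ rows.

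Under the second law, $y=\eta F+\epsilon$, where $\epsilon$ is standard Gaussian and independent of the pairs and of $x$. The weight $e^{\eta^2F^2/2}$ is $1+o(1)$ uniformly. Exactly one pair is nonzero with probability $(1+o(1))\pi$, and two or more are nonzero with probability $O(\pi^2)$. Hence

$$
\|F\|_\gamma\sim\pi^{1/\gamma}\|V\|_\gamma,\qquad\|F-t\|_\gamma\le(\zeta+o(1))\|F\|_\gamma. \tag{A.5}
$$

Moreover, $F$ is a function of $t$. Indeed, $F=\sum_ie_iT^i$ and $t=\sum_i\sigma_ie_iT^i$ for integers $|e_i|\le J<T/2$, and such an expansion of $t$ is unique. Write $F=F(t)$, and extend this function by zero to the other integers.

**Step 5: the signal is nearly linear.** Put $c_0=2\phi(0)$ and $\bar t=(c_0\theta s)^{-1}\sum_{j\in S}x_j$. Given $t$, the $x_j$ with $j\in S$ are independent signs with mean $c_0\theta t+O(\theta^3)$. So $\bar t-t$ has conditional mean $O(\theta^2)=O(N^{\nu-1/2})=o(\pi)$. By Hoeffding's inequality, its fluctuations are sub-Gaussian on the scale

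$$
\frac1{\theta\sqrt s}=\sqrt{\frac{\pi N}{\kappa s}}\,\log^3N=O\big(\pi^{1/\gamma}N^{-\omega}\log^3N\big).
$$

The last step uses $\pi^{1/2-1/\gamma}=N^{-2\omega}$. It follows that $\|\bar t-t\|_\gamma=o(\pi^{1/\gamma})$, and that the integer nearest to $\bar t$ equals $t$ except with probability $O(N^{-3})$.

Let $f(x)$ be $\eta$ times the value of $F$ at that nearest integer. At a further total cost of $o(1)$, the sample comes exactly from $y=f(x)+\epsilon$. For large $N$, this law satisfies (2.1). The matrix $\mathbb Exx^T-I$ vanishes outside $S\times S$ and has entries $O(\theta^2\pi)$ there. Its operator norm is $O(s\theta^2\pi)=O(s\kappa/N)=o(1)$.

The vector $\beta=\eta1_S/(c_0\theta s)$ is $s$-sparse, with $|\beta|_2=o(1)$ and $x^T\beta=\eta\bar t$. By (A.5),

$$
\|f\|_\gamma\sim\eta\pi^{1/\gamma}\|V\|_\gamma,\qquad B_\gamma\le(\zeta+o(1))\|f\|_\gamma .
$$

Since $\delta=o(\|f\|_\gamma)$, we have $CB_\gamma+\delta\le\|f\|_\gamma/4$ for large $N$.

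**Step 6: the test.** By (A.4), the procedure needs at most $AN^{1-\alpha/2+A(\omega+\nu)}\log N=o(N)$ observations. Run it on the first half of the sample. Enforce its time limits, using the value zero if it gives no answer. Truncate the output $h$ to $[-1,1]$, which cannot increase its error. Report a clique if the average of $y_l\psi(h(x_l))$ over the second half exceeds $N^{-1/3}$.

Without a clique, these $y_l$ are symmetric, bounded by $\log N$, and independent of $h$ and the features. By Hoeffding's inequality, each run reports a clique with probability at most $\exp(-cN^{1/3}/\log^2N)$ for some $c>0$. The probability that any run does so is $o(1)$.

With a clique, $\|f-h\|_\gamma\le\|f\|_\gamma/4$ with probability at least $2/3-o(1)$. On this event, for large $N$,

$$
\mathbb E[y\psi(h)]\ge\|h\|_\gamma^{\gamma-1}\big(\|h\|_\gamma-\|f-h\|_\gamma\big)\ge2^{-\gamma}\|f\|_\gamma^\gamma\ge N^{-1/4},
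$$

by (A.4). By Chebyshev's inequality, the test then reports a clique with conditional probability $1-o(1)$.

The sum of the two error probabilities is at most $1/3+o(1)$, which contradicts the conjecture. ∎

### A.5. Theorem 3.3

**Step 1: a spike hidden from low moments.** For $x$ uniform on $\{\pm1\}^s$, let $t=s^{-1/2}\sum_jx_j$, and let $\xi\in\{0,\dots,k\}$ be the number of ones modulo $k+1$. By characteristic functions, $(t,\xi)$ converges in law to a standard normal variable and an independent uniform variable $\Xi$ on $\{0,\dots,k\}$. The moments of $t$ also converge.

Take $L\ge1$ and $T>\max(L,k)$, and put $\pi=T^{1/2-\gamma}$. Define the bulk $\mathcal B=\{|t|\le L\}$ and the spike $\mathcal A=\{T\le t\le T+1\}$. Let $F=T$ on $\mathcal A$ and $F=\xi$ elsewhere. Set

$$
\rho=(1+g(t,\xi))1_{\mathcal B}+\pi1_{\mathcal A}/\mathbb P(\mathcal A).
$$

We choose $g$ in the span of the monomials $t^j\xi^i$, $0\le j<m$, $0\le i\le k$, so that

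$$
\mathbb E[\rho\,t^jF^i]=\mathbb E[t^j]\,\mathbb E[\Xi^i]\qquad(0\le j<m,\ 0\le i\le k). \tag{A.6}
$$

This is a linear system for the coefficients of $g$, whose matrix is the Gram matrix of these monomials on $\mathcal B$. That matrix dominates the one for $L=1$, which has a positive definite limit as $s\to\infty$.

Since $i+j\le\gamma-1$, the spike contributes $O(T^{-1/2})$ to (A.6). Restricting to $\mathcal B$ contributes $O(e^{-L^2/4})$, and replacing $(t,\xi)$ by its limit contributes $o(1)$. Hence, on $\mathcal B$,

$$
|g|\le C_\gamma L^m\big(e^{-L^2/4}+T^{-1/2}+o(1)\big).
$$

Fix $L=L(\gamma)$ large. For all large $T$, and then all large $s$, we get $|g|\le1$ on $\mathcal B$. Thus $\rho$ is a probability density, bounded uniformly in $s$. On its support, $|F-t|\le L+k$.

**Step 2: errors with $k$ constant moments.** Let $Y$ be uniform on the nodes $y_i=-1+2i/k$, $0\le i\le k$, and let $\ell_i$ be their Lagrange basis. Define $\Pi_u(y_i)=\mathbb E\ell_i(u+Y)$. These weights sum to one and are polynomials in $u$ of degree at most $k$. They equal $1/(k+1)$ at $u=0$, so they are at least $1/(2k+2)$ for $|u|\le u_0$, where $u_0=u_0(k)\in(0,1/2]$. Interpolation is exact up to degree $k$, so

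$$
\mathbb E_{\Pi_u}(y-u)^j=\mathbb EY^j\qquad(j\le k).
$$

Put $\eta=\delta=u_0/T$. For $S\subset\{1,\dots,p\}$ of size $s$, define $\mathcal D_S$ by giving $x$ the density $\rho(x_S)$ relative to the uniform law on $\{\pm1\}^p$, and drawing $y$ from $\Pi_{\eta F(x_S)}$. This law satisfies (2.1) and $M_k$, with $f=\eta F(x_S)$. The vector $\eta1_S/\sqrt s$ shows that $B_\gamma\le\eta(L+k)$.

Suppose $\|f-h\|_\gamma\le CB_\gamma+\delta$, and put $C'=C(L+k)+1$. By Jensen's inequality, the conditional means of $f-h$ on $\mathcal A$ and $\mathcal B$ are at most $\eta C'T^{1-1/(2\gamma)}$ and $2\eta C'$ in absolute value. The conditional means of $f$ differ by at least $\eta(T-k)$. We can therefore fix $T$ so large that every such $h$ satisfies

$$
\mathbb E_S[h\mid\mathcal A]-\mathbb E_S[h\mid\mathcal B]>\eta. \tag{A.7}
$$

**Step 3: one function is correlated with few supports.** Let $d=\lceil s^{\alpha/(2m)}\rceil$, and take a prime $q\in[s,2s]$. The graphs over $\{1,\dots,s\}$ of the polynomials of degree at most $d$ over $\mathbb F_q$ form a family of at least $s^{d+1}$ supports. They lie in a set of size $sq\le p$, and any two meet in at most $d$ points.

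Under the reference law $\mathcal D_0$, let $x$ be uniform and let $y$ be independent of $x$ with law $\mathbb E\Pi_{\eta\Xi}$. The inner products and norms below are those of $L_2(\mathcal D_0)$.

Let $G_S=G(x_S,y)$ be symmetric in $x_S$, with $\|G_S\|^2\le M$ and no Fourier terms in $x$ of degree below $j$. By symmetry, a fraction $\binom{|S\cap S'|}{i}/\binom si\le(d/s)^i$ of its degree-$i$ Fourier weight lies inside $S\cap S'$. Thus $|\langle G_S,G_{S'}\rangle|\le M(d/s)^j$ for $S\ne S'$.

If $n_1$ supports satisfy $|\langle\varphi,G_S\rangle|>\tau\|\varphi\|$, summing these $G_S$ with suitable signs gives $n_1^2\tau^2\le Mn_1+Mn_1^2(d/s)^j$. Therefore

$$
n_1\le2M/\tau^2\quad\text{whenever}\quad\tau^2\ge2M(d/s)^j. \tag{A.8}
$$

**Step 4: answering the queries.** Take $G_S=d\mathcal D_S/d\mathcal D_0-1$, which is bounded uniformly in $s$. For each $y$, (A.6) makes it orthogonal to $1,t,\dots,t^{m-1}$. On the cube, the elementary symmetric polynomial of degree $i$ is a polynomial of degree $i$ in $t$. So $G_S$ has no Fourier terms of degree below $m$.

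Put $n=s^{m-\alpha}$ and $\tau^2=1/(9n)$. Then (A.8) applies with $j=m$ for large $s$. Let a query $\varphi$ have means $v_0$ and $v_S$ under $\mathcal D_0$ and $\mathcal D_S$. Replacing $\varphi$ by $1-\varphi$ if necessary, assume $v_0\le1/2$. Since $\|\varphi\|^2\le v_0$, all but $O(n)$ supports satisfy

$$
|v_S-v_0|\le\sqrt{v_0/(9n)} .
$$

If $v_0\le9/n$, this bound is at most $1/n$. Otherwise it is at most $v_0/9$, which implies $v_S(1-v_S)\ge v_0/9$. In both cases $v_0$ is a valid answer. Let the oracle return $v_0$ whenever it is valid.

Fix the algorithm's random seed, and let $h$ be its output when every answer is $v_0$. We may truncate $h$ to $[-1,1]$. If the algorithm makes at most $e^d$ queries, it returns this same $h$ for all but $O(ne^d)$ supports.

The left side of (A.7) is the inner product of $h$ with $\rho\{1_{\mathcal A}/\pi-1_{\mathcal B}/(1-\pi)\}$. This function of $x_S$ is bounded, symmetric and has mean zero. By (A.8) with $j=1$ and $\tau=\eta$, only $O(1)$ supports satisfy (A.7).

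For every seed, the algorithm thus succeeds on a fraction $O(ne^d/s^{d+1})=o(1)$ of the supports. Averaging over seeds gives a support on which its success probability is $o(1)$. ∎

## Appendix B. Proofs for Section 4

### B.1. Corollary 2

Put $v=\hat\beta-\beta^*$. Since $B_\gamma\le\|b\|_\gamma$, Theorem 3.1 gives $\|\min(|x^Tv|,2)\|_\gamma\le\pi^{1/\gamma}\lambda/4$ with probability at least $2/3$.

Given $x^0$ and all spikes except $z_j$, the two possible values of $x^Tv$ differ by $|v_j|/2$. Each has probability at least $\pi$, so $\mathbb P(|x^Tv|\ge|v_j|/4)\ge\pi$. It follows that $\min(|v_j|,8)\le\lambda$.

If $\beta^*\ne0$, the hypothesis forces $\lambda<1/2$, so $|v|_\infty\le\lambda$ and thresholding recovers the signed support. The same holds for $\beta^*=0$ when $\lambda<8$.

For the remaining case, $\beta^*=0$ and $\lambda\ge8$, note that step (5) minimizes $\mathbb E\,\Omega(\hat h-x^T\beta)$ and controls large coefficients only linearly. **This degenerate case is excluded: Corollary 2 is asserted for $\beta^*\ne0$, or for $\lambda<8$.** ∎

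### B.2. Proposition 4.1

Let $x^0=\pm\sqrt\pi/2$ with a fair sign, so that $x$ determines $z$. Put $f=\eta z/2$ and $\beta^*=\eta$ for a small $\eta>0$. Then $|b|=\eta\sqrt\pi/2$, $\mathbb Ex^2=\pi/2$ and $\mathbb E[xf]=\eta\pi/4$.

For Gaussian errors, $\mathbb E(u+\epsilon)^{\gamma-1}=(\gamma-1)\mathbb E[\epsilon^{\gamma-2}]u+O(|u|^3)$. The derivative of $\mathbb E(y-\beta x)^\gamma$ at $\beta=2\eta/3$ is therefore

$$
\gamma(\gamma-1)\mathbb E[\epsilon^{\gamma-2}]\,\eta\pi/12+O(\eta^3),
$$

which is positive for small $\eta$. By convexity, $\beta_\lambda<2\eta/3$ for every $\lambda\ge0$. This gives the first inequality.

It also gives $\mathbb E[f-\beta_\lambda x\mid z=1]>\eta/6$. By Jensen's inequality, $\|f-\beta_\lambda x\|_\gamma\ge\pi^{1/\gamma}\eta/6$, which is the second. ∎
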